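\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}
\usepackage[authoryear,round]{natbib}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\detp}{\operatorname{det}_{+}}
\newcommand{\lmax}{\lambda_{\max}}
\newcommand{\eqdef}{\stackrel{\mathrm{def}}{=}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ka}{\varkappa}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\pp}{\mathtt{p}}
\newcommand{\vv}{\mathtt{v}}
\newcommand{\hth}{\widehat{\theta}}
\newcommand{\T}{\top}

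\title{When the intrinsic dimension is exact:\\
a sharp threshold for smooth Gaussian random fields}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The supremum of a smooth random field is known to exceed its value at the
maximiser of the mean by at most about half an intrinsic dimension. We ask when
this bound is an equality. For a stationary Gaussian noise with an arbitrary
spectral measure and a quadratic mean, the answer depends on the largest
eigenvalue $\ka^2$ of the covariance operator of the Hessian at one point.
Suppose that $\ka<1$ and that each directional second derivative has a small
enough variance. Then, up to exponentially small errors, the field has a single
local maximum, its maximiser is Gaussian, and the expected excess equals half
the intrinsic dimension. This holds even where the field is far from concave.
For $\ka>1$ the formula fails, and the expected number of local maxima is
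exponentially large. All bounds are non-asymptotic and need no rotational
symmetry.
\end{abstract}

\section{Introduction}

In many random optimisation problems one knows the maximiser $\theta^*$ of the
expected objective $\E G(\theta)$, $\theta\in\R^p$, and wants to know how much
is gained by optimising $G$ itself. The gain
\[
  \cE\eqdef\sup_{\theta}G(\theta)-G(\theta^*)
\]
is called the excess. \citet{BS} bound it from above for smooth fields with a
sub-Gaussian gradient. After normalisation their leading term is $\pp/2$, where
$\pp$ is an intrinsic dimension. They require $\eps^2p$ to be below a constant,
where $\eps$ measures the nonlinearity of the noise.

Upper bounds with an extra constant factor also follow from the sub-Gaussian
comparison theorem, see \citet{vH}. Matching lower bounds are usually obtained
by linearising the noise, and this needs $\eps^2p$ to be small. For instance,
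the Wilks expansion in \citet{Sp}, where $\eps$ is of order $n^{-1/2}$, has a
small remainder when $\pp^3/n$ is small. If $\eps^2p$ is of order one, the
random part of the Hessian can be as large as its mean, and linearisation gives
no reason to expect the value $\pp/2$.

This suggests a question. Is $\pp/2$ still the true size of the excess in that
range, and where does it stop being so? We answer it for stationary Gaussian
noise and a quadratic mean. The value $\pp/2$ is correct, with an exponentially
small error, up to an explicit threshold, and it is wrong beyond that threshold.

In physics, such a cancellation of all nonlinear corrections is called
dimensional reduction. It was explained by \citet{PS} under the hypothesis that
there is only one critical point. A transition from one to many critical points
was found by \citet{F} for isotropic noise, and was established by \citet{BBM}
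for models built from isotropic blocks. These analyses reduce the problem to
explicit ensembles of GOE type. As far as we know, the threshold has not been
determined for a general spectral measure, where no such reduction exists. Our
proof expresses the expected number of local maxima through the probability
that a matrix Brownian bridge leaves the positive definite cone, and controls
that probability by log-concavity.

\section{Main setup}

We write $\|\cdot\|$ for the Euclidean and operator norms and $\|\cdot\|_F$ for
the Frobenius norm. Let $G(\theta)$, $\theta\in\R^p$, be a random field and put
$\zeta=G-\E G$. The following two conditions are assumed throughout.

\begin{description}
\item[$(QM)$] \emph{There are $\theta^*\in\R^p$ and a positive definite matrix
$D$ such that}
\[
  \E G(\theta)=-\|D(\theta-\theta^*)\|^2/2 .
\]
\item[$(SG)$] \emph{The field $\zeta$ is Gaussian, stationary and not constant,
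and its spectral measure has a finite sixth moment.}
\end{description}

Under $(SG)$ the field has a $C^2$ version, which we always use. The
substitution $\theta\mapsto D(\theta-\theta^*)$ reduces the problem to $D=I$,
$\theta^*=0$, and we work in these coordinates unless $D$ is written explicitly.
Let $\mu$ be the symmetric spectral measure in these coordinates:
\[
  \E\,\zeta(\theta)\zeta(\theta')=\int\cos\bigl(k^\T(\theta-\theta')\bigr)\,\mu(dk).
\]
The Hessian $H\eqdef\nabla^2\zeta(0)$ is independent of $\nabla\zeta(0)$ and
satisfies $\E H_{ij}H_{lm}=\int k_ik_jk_lk_m\,d\mu$. Hence, for a symmetric
matrix $M$,
\begin{equation}\label{S}
  \cS(M)\eqdef\int(k^\T Mk)\,kk^\T\mu(dk)=\E\bigl[H\tr(MH)\bigr]=\E[HMH].
\end{equation}
We need four characteristics of $H$:
\begin{gather*}
  \eps^2\eqdef\max_{\|u\|=1}\Var(u^\T Hu),\qquad
  \ka^2\eqdef\max_{\|M\|_F=1}\Var\tr(MH),\\
  \sigma^2\eqdef\|\cS(I)\|,\qquad
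  \chi\eqdef\Bigl\|\sum_{j\ge0}\cS^j(I)\Bigr\|\in[1,\infty].
\end{gather*}
Here $\cS^j$ is the $j$-th iterate of $\cS$.

\paragraph{Discussion}
We have
$\Var\{\gamma^\T(\nabla\zeta(\theta)-\nabla\zeta(0))\}
\le\eps^2\|\gamma\|^2\|\theta\|^2$.
So $\eps$ is the small parameter of condition $(ED)$ in \citet{BS}, measured in
the metric of $D$.

The operator $\cS$ preserves the semidefinite order. It is self-adjoint and
non-negative for the Frobenius inner product, and its largest eigenvalue is
$\ka^2$. Since $\Var\tr(MH)=\int(k^\T Mk)^2d\mu$ does not decrease when $M$ is
replaced by $|M|$, this eigenvalue has an eigenmatrix $M\succeq0$ with
$\|M\|_F=1$. A positive definite eigenmatrix of $\cS$ cannot be orthogonal to
$M$, so it also has eigenvalue $\ka^2$. If $y\sim N(0,M)$, then
$3\ka^2=\E\int(k^\T y)^4d\mu\le\eps^2\E\|y\|^4=\eps^2\{(\tr M)^2+2\}$. Thus
\begin{equation}\label{kaeps}
  \eps^2\le\ka^2\le\eps^2(p+2)/3 .
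\end{equation}
The identity $u^\T\cS(R)u=\Cov(u^\T Hu,\tr RH)$ gives, for symmetric $R$,
\begin{equation}\label{Sop}
  \|\cS(R)\|\le\eps\ka\|R\|_F .
\end{equation}
Clearly $\sigma^2\le\chi$. Since $\tr\{M\cS^j(I)\}=\ka^{2j}\tr M$, a finite
$\chi$ implies $\ka<1$. Conversely, \eqref{Sop} gives
$\|\cS^j(I)\|\le\eps\ka^{2j-1}\sqrt p$ for $j\ge1$, so that
\begin{equation}\label{chi}
  \chi\le1+\frac{\eps\sqrt p}{1-\ka}\qquad\text{if }\ka<1 .
\end{equation}
A bound on $\chi$ is therefore a quantitative form of the condition $\ka<1$.

\section{Main result}

Let $B\eqdef\int kk^\T d\mu$. In the original coordinates $B=D^{-1}V^2D^{-1}$
with $V^2=\Var\nabla G(\theta^*)$. As in \citet{BS}, put
\[
  \pp\eqdef\tr B,\qquad \vv^2\eqdef2\tr(B^2),\qquad \lambda_0\eqdef\|B\| .
\]
Denote by $\cN$ the expected number of local maxima of $G$, and by $\hth$ its
global maximiser, which is almost surely unique.

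\begin{theorem}\label{Tbelow}
There is an absolute constant $c_0>0$ with the following property. Suppose that
\begin{equation}\label{cond}
  \eps\,\chi^{15}\log^4(2p)\le c_0,
\end{equation}
and put $q\eqdef2\exp\{-1/(50\chi^4\eps^2)\}$. Then:
\begin{enumerate}
\item[(a)] $\cN\le1+q$. In particular, $G$ has exactly one local maximum with
probability at least $1-q$.
\item[(b)] The law of $\hth$ is within total variation distance $q$ of
$N(\theta^*,D^{-2}V^2D^{-2})$.
\item[(c)] $0\le\pp/2-\E\,\cE\le\vv\sqrt q/2$.
\item[(d)] For every $x>0$,
\begin{align*}
  \P\Bigl(\sup_\theta G(\theta)>G(\theta^*)+\pp/2+\vv\sqrt{x/2}+\lambda_0x\Bigr)
    &\le(1+q)e^{-x},\\
  \P\Bigl(\sup_\theta G(\theta)<G(\theta^*)+\pp/2-\vv\sqrt{x/2}\Bigr)
    &\le(1+q)e^{-x}.
\end{align*}
\end{enumerate}
\end{theorem}

The upper bounds on $\cE$ in (c) and (d) can also be obtained by classical
Gaussian comparison with a linear field. The new statements are (a), (b) and
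the lower bounds.

The converse needs no smallness condition. For $\Lambda\in(0,\infty]$, let
$\ka_\Lambda$ be the value of $\ka$ for the restriction of $\mu$ to
$\{\|k\|\le\Lambda\}$. Then $\ka_\Lambda\uparrow\ka$ as $\Lambda\to\infty$.

\begin{theorem}\label{Tabove}
If $\ka>1$, then
\begin{equation}\label{many}
  \log\cN\ge\frac{\ka^2(1-\ka^{-2})^4}{228\,\eps^2}.
\end{equation}
Moreover, for every finite $\Lambda$ with $\ka_\Lambda>1$,
\begin{equation}\label{deficit}
  \E\,\cE\le\frac{\pp}{2}
  -\frac{\ka_\Lambda^4(1-\ka_\Lambda^{-2})^3}{32\,\eps^2\Lambda^2}.
\end{equation}
\end{theorem}

We have not optimised the exponents in \eqref{cond}. Some relation between
$\eps$ and $p$ is necessary for (a). Indeed, let $G$ be a sum of $p$ independent
copies of a one-dimensional field, one in each coordinate. Then $\eps$, $\ka$
and $\chi$ do not depend on $p$, while $\cN$ grows geometrically in $p$.

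\paragraph{Applications (critical dimension)}
Fix $K>0$ and $a\in(0,1)$, and consider fields with $\eps^2p\le K$. If
$\ka\le1-a$, then \eqref{chi} shows that \eqref{cond} holds for all
$p\ge p_0(K,a)$, and $q\le2e^{-cp}$ with $c=c(K,a)>0$. If $\ka\ge1+a$, then
$\cN\ge e^{cp}$. In this range the transition therefore takes place at $\ka=1$
for every spectral measure.

By \eqref{kaeps}, Theorem~\ref{Tbelow} applies for large $p$ whenever
\[
  \eps^2(p+2)\le3(1-a)^2 .
\]
The constant $3$ is sharp. Let $\mu$ be uniform on the sphere of radius
$\Lambda$, with total mass $b$. Then $\cS(I)=(b\Lambda^4/p)I$, so
$\ka^2=b\Lambda^4/p=\eps^2(p+2)/3$ and $\pp=p\ka^2/\Lambda^2$. For
$\eps^2(p+2)>3$, inequality \eqref{deficit} gives
\[
  \E\,\cE\le\frac{\pp}{2}\Bigl\{1-\frac{(1-\ka^{-2})^3}{48}\Bigr\}.
\]
In this example $H$ is a GOE matrix plus a small scalar matrix, and
$\lmax(H)\to2\ka$ as $p\to\infty$ with $\ka$ fixed. So for $1/2<\ka<1$ the
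theorem applies although, with high probability, $G$ is not concave even at
$\theta^*$.

\paragraph{Applications (fixed design)}
Let $\zeta(\theta)=\sum_{j=1}^nf_j(a_j^\T\theta)$ and $D^2=\sum_ja_ja_j^\T$.
Here $a_1,\dots,a_n$ are fixed vectors spanning $\R^p$, and the $f_j$ are
independent processes on $\R$ satisfying $(SG)$ with $\Var f_j''(0)=J^2$. Such a
field has no rotational symmetry in general. With $b_j=D^{-1}a_j$,
\[
  \ka^2=J^2\bigl\|\bigl((b_i^\T b_j)^2\bigr)_{i,j\le n}\bigr\|,\qquad
  \eps^2=J^2\max_{\|u\|=1}\sum_j(b_j^\T u)^4 .
\]
If all leverages $\|b_j\|^2$ equal $p/n$, then $\cS(I)=(J^2p/n)I$. Hence
$\ka^2=J^2p/n$, and $\chi=(1-\ka^2)^{-1}$ when $\ka<1$. For all such designs
with $\eps\log^4(2p)\to0$, the threshold is $p=n/J^2$.

\paragraph{Applications (elastic manifold)}
Let $\Omega$ be a discrete torus, $\theta=(\theta_z)_{z\in\Omega}$ with
$\theta_z\in\R^N$, and $D^2=(m-\Delta)\otimes I_N$, where $\Delta$ is the lattice
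Laplacian and $m>0$. Let $\zeta(\theta)=\sum_z\zeta_z(\theta_z)$, where the
$\zeta_z$ are independent copies of an isotropic field with
$\E(\nabla^2\zeta_z)^2=J^2I_N$. Write $g_j$ for the diagonal entry of
$(m-\Delta)^{-j}$. By \eqref{S}, $\cS(I)=J^2g_1D^{-2}$ and
$\cS(D^{-2})=J^2g_2D^{-2}$. Therefore
\[
  \ka^2=J^2g_2,\qquad \eps^2\le\frac{3J^2}{m^2N},\qquad
  \chi\le1+\frac{J^2}{m^2(1-\ka^2)}\quad\text{if }\ka<1 .
\]
The equation $\ka=1$ defines the so-called Larkin mass. Fix $J$ and $m$, and let
$\ka\le1-a$. Then Theorem~\ref{Tbelow} holds with $q\le2e^{-cN}$, uniformly over
all tori with $\log^8(2N|\Omega|)\le cN$, where $c=c(J,m,a)>0$.

\medskip
We now relate these statements to earlier work. For isotropic noise and scalar
$D$, the threshold is due to \citet{F} and \citet{FW}. The limiting value of the
optimum was computed by \citet{FS} with the replica method, and the phase with a
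single critical point was analysed rigorously by \citet{XZ}. For the elastic
manifold on a fixed torus, \citet{BBM} proved the formulas of \citet{FLD} for
$\lim N^{-1}\log\cN$. These give $\cN=e^{o(N)}$ when $\ka<1$. They also treated
isotropic noise with a non-scalar $D$. The free energy of the elastic manifold
is studied by \citet{BK}.

Above the threshold, these papers find exact exponential rates for their models,
which Theorem~\ref{Tabove} does not. Our results locate the threshold for
general spectral measures and at finite $p$. For the elastic manifold they
replace $e^{o(N)}$ by $1+2e^{-cN}$, and allow the torus to have up to
$\exp(cN^{1/8})$ sites.

\section{Proof of the main result}

The proofs use the auxiliary results of Section~\ref{Saux} and the published
results listed in the Appendix. Put $\detp A=\det A$ if $A\succeq0$, and
$\detp A=0$ otherwise. By Lemma~\ref{LKR},
\[
  \cN=\E\detp(I-H)\ge1 .
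\]
Let $\eta\eqdef\log\cN$, and let $\nu$ be the probability measure with density
$\detp(I-H)/\cN$ with respect to the law of $H$. Let $(W_s)_{0\le s\le1}$ be a
Brownian motion in the symmetric matrices such that $W_0=0$ and $W_1$ has the
law of $H$. Set
\begin{equation}\label{delta}
  U\eqdef\max_{0\le s\le1}\lmax\bigl(W_s-s\cS(I)\bigr),\qquad
  \delta\eqdef1-\E U .
\end{equation}
For $t\in(0,1]$, let $\hth_t$ be the maximiser of
$\zeta(\theta)-\|\theta\|^2/(2t)$. Thus $\hth_t=t\nabla\zeta(\hth_t)$ and
$\hth_1=\hth$.

The maximum of $\zeta(\theta)-\|\theta\|^2/(2t)$ is convex in $1/t$ and tends to
$\zeta(0)$ as $t\to0$. The maximum of $t\zeta(\theta)-\|\theta\|^2/2$ is convex
in $t$ and vanishes at $t=0$. Differentiating these two maxima in $t$ gives
\begin{equation}\label{ident}
  \cE=\frac12\int_0^1\|\nabla\zeta(\hth_t)\|^2dt,\qquad
  \E\,\cE=\int_0^1\E\,\zeta(\hth_t)\,dt .
\end{equation}
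The second formula uses $\E\zeta(0)=0$ and Fubini's theorem. The latter applies
because $\E|\zeta(\hth_t)|\le\E|\zeta(0)\det(I-tH)|$ by Lemma~\ref{LKR}.

\begin{proof}[Proof of Theorem~\ref{Tbelow}]
Condition \eqref{cond} implies $\chi<\infty$, so $\eps\le\ka<1$. Let
$L=\log(2p)$. Proposition~\ref{Pdelta} and $\sigma^2\le\chi$ give
\[
  \delta-\eps\ka\ge\frac1{4\chi^2}-C\chi^{5/12}(\eps L^4)^{1/6}-C\chi\sqrt\eps
\]
with an absolute constant $C$. If $c_0$ is small enough, then \eqref{cond}
yields $\delta-\eps\ka\ge1/(5\chi^2)\ge2\eps$. Proposition~\ref{Pexit} now gives
$\cN\le1+q$. There is always at least one local maximum, so (a) follows.

Let $\xi\sim N(0,B)$, $t\in(0,1]$ and $f\ge0$. Apply Lemma~\ref{LKR} with
$Q=I/t$, then the independence of $\nabla\zeta(0)$ and $H$, and then
Lemma~\ref{Lmart}. This gives
\[
  \E f\bigl(\nabla\zeta(\hth_t)\bigr)\le\E f(\xi)\,\E\detp(I-tH)\le\cN\,\E f(\xi).
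\]
So $\nabla\zeta(\hth_t)$ has a density $\rho_t\le\cN$ with respect to $N(0,B)$.
For $t=1$ the total variation distance is
$\E(\rho_1(\xi)-1)_+\le1-1/\cN\le q$. Since $\hth=\nabla\zeta(\hth)$, this is
(b) in the normalised coordinates.

Next, $\Var\rho_t(\xi)\le\cN-1\le q$ and $\Var\|\xi\|^2=\vv^2$. Hence
\[
  \bigl|\E\|\nabla\zeta(\hth_t)\|^2-\pp\bigr|
  =\bigl|\Cov(\rho_t(\xi),\|\xi\|^2)\bigr|\le\vv\sqrt q .
\]
With the first identity in \eqref{ident}, this proves the right inequality in
(c). The left one follows from the second identity and from \eqref{star0} with
$w=1$.

Finally, Jensen's inequality in \eqref{ident} shows that
$\E\varphi(\cE)\le\cN\,\E\varphi(\|\xi\|^2/2)$ for every convex $\varphi\ge0$.
Take $\varphi(y)=e^{\lambda y}$ and use \eqref{LM}. Chernoff's bound then gives
both inequalities in (d).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{Tabove}]
We use the fields $\zeta_w$ and the matrices $B_w$ of Lemma~\ref{Lstar}. Fix
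$\Lambda\le\infty$ such that $\kappa\eqdef\ka_\Lambda>1$. Let $M\succeq0$,
$\|M\|_F=1$, be a leading eigenmatrix of the operator \eqref{S} for the
restricted measure. By \eqref{Sop} for that measure, $\|M\|\le\eps/\kappa$.
Define
\[
  w(k)=\kappa^{-2}\,k^\T Mk\;\mathbf 1\{\|k\|\le\Lambda\},
  \qquad\text{so that}\qquad B_w=M,\quad\int w^2d\mu=\kappa^{-2}.
\]
Use \eqref{star}, the inequality $\log(1+y)\le y-y^2/2+y^3/3$ for $y\ge0$, and
$\tr M^3\le\eps/\kappa$. For every $r>0$ we get
\[
  \E\,\zeta_w(\hth_t)\le t\tr M-\frac r2(t^2-\kappa^{-2})+\frac{r^2t^3\eps}{3\kappa}.
\]
For $1/\kappa<t\le1$, minimising over $r$ gives
\begin{equation}\label{gain}
  \E\,\zeta_w(\hth_t)\le t\tr M-\gamma(t),\qquad
  \gamma(t)\eqdef\frac{3\kappa(t^2-\kappa^{-2})^2}{16\,t^3\eps}.
\end{equation}
For $t\le1/\kappa$ the same bound holds with $\gamma(t)\eqdef0$, by
\eqref{star0}.

Let $\Lambda<\infty$. Then $0\le w\le\alpha\eqdef\eps\Lambda^2/\kappa^3$. Write
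$\zeta=\zeta_{1-w/\alpha}+\zeta_w/\alpha$, and apply \eqref{star0} to the first
term and \eqref{gain} to the second. This gives
$\E\,\zeta(\hth_t)\le t\pp-\gamma(t)/\alpha$. Since $t^{-3}\ge t$ on $(0,1]$,
\[
  \int_0^1\gamma(t)\,dt\ge\frac{3\kappa}{16\eps}
  \int_{1/\kappa}^1t(t^2-\kappa^{-2})^2dt=\frac{\kappa(1-\kappa^{-2})^3}{32\,\eps}.
\]
Now \eqref{deficit} follows from \eqref{ident}.

Let $\Lambda=\infty$, so that $\kappa=\ka$ and
$\zeta_w=-\ka^{-2}\tr(M\nabla^2\zeta)$. By Lemma~\ref{LKR}, the law of
$\widehat H\eqdef\nabla^2\zeta(\hth)$ is at most $\cN\nu$. Let $\bar H$ be the
mean of $\nu$. Jensen's inequality and Theorem~\ref{THarge} give, for
$\lambda>0$,
\[
  \lambda\,\E\tr(M\widehat H)\le\eta+\log\int e^{\lambda\tr(Mh)}\nu(dh)
  \le\eta+\lambda\tr(M\bar H)+\lambda^2\ka^2/2 .
\]
Thus $\E\tr(M\widehat H)\le\tr(M\bar H)+\ka\sqrt{2\eta}$. By Lemma~\ref{Lmean},
$\tr(M\bar H)\le\ka^2(-\tr M+\sqrt{2\eta})$. Together these bounds give
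\[
  \E\,\zeta_w(\hth)\ge\tr M-(1+\ka^{-1})\sqrt{2\eta}\ge\tr M-2\sqrt{2\eta}.
\]
Comparing with \eqref{gain} at $t=1$, we obtain
$\eta\ge\gamma(1)^2/8=9\ka^2(1-\ka^{-2})^4/(2048\,\eps^2)$. This implies
\eqref{many}.
\end{proof}

\subsection{Auxiliary results}\label{Saux}

We start with a form of the Kac--Rice formula. Because of stationarity, it needs
no non-degeneracy assumption. For $Q\succ0$ and $f\in C^2(\R^p)$, define
\[
  \Psi_Q(f)\eqdef\det\bigl(Q-\nabla^2f(0)\bigr)\,
  \mathbf 1\bigl\{f(y)-f(0)-y^\T\nabla f(0)\le y^\T Qy/2\ \text{ for all }y\bigr\}.
\]
Note that $0\le\Psi_Q(f)\le\detp(Q-\nabla^2f(0))$.

\begin{lemma}\label{LKR}
Let $Q\succ0$ and $G_Q(\theta)=\zeta(\theta)-\theta^\T Q\theta/2$. The expected
number of local maxima of $G_Q$ is $\E\detp(Q-H)/\det Q$. Almost surely $G_Q$
has a unique global maximiser $\theta_Q$. If $\Phi\ge0$ is a measurable random
field that is jointly stationary with $\zeta$, then
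\begin{equation}\label{palm}
  \E\,\Phi(\theta_Q)=\E\bigl[\Phi(0)\Psi_Q(\zeta)\bigr]/\det Q .
\end{equation}
In particular, $\E\Psi_Q(\zeta)=\det Q$.
\end{lemma}

\begin{proof}
Let $\psi(\theta)=\theta-Q^{-1}\nabla\zeta(\theta)$. Its zeros are the critical
points of $G_Q$. By the area formula,
\[
  \int_{[0,1]^p}\sum_{\theta:\,\psi(\theta)=y}\Phi(\theta)\,dy
  =\int_{\R^p}\mathbf 1\{\psi(\theta)\in[0,1]^p\}\,\Phi(\theta)\,
  |\det\nabla\psi(\theta)|\,d\theta .
\]
Take expectations. By stationarity, the expected sum on the left does not depend
on $y$. On the right, shift the fields from $\theta$ to $0$. The indicator
becomes $\mathbf 1\{\theta-Q^{-1}\nabla\zeta(0)\in[0,1]^p\}$, whose integral in
$\theta$ is one. Hence
\begin{equation}\label{KR}
  \E\sum_{\theta:\,\nabla G_Q(\theta)=0}\Phi(\theta)
  =\E\bigl[\Phi(0)\,|\det(Q-H)|\bigr]/\det Q .
\end{equation}
The choice $\Phi=\mathbf 1\{\det(Q-\nabla^2\zeta)=0\}$ shows that almost surely
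all critical points are non-degenerate. The choice
$\Phi=\mathbf 1\{\nabla^2\zeta\prec Q\}$ then counts the local maxima.

The supremum of $|\zeta|$ over a unit cube has all moments. So
$\zeta(\theta)=o(\|\theta\|)$ at infinity, by the Borel--Cantelli lemma. The
function $y\mapsto\max_\theta\{G_Q(\theta)+y^\T Q\theta\}$ is therefore finite
and convex. It is differentiable for almost every $y$, and there the maximiser
is unique. By stationarity the probability of uniqueness does not depend on $y$,
so it equals one. Finally, a critical point $\theta$ is a global maximiser
exactly when $f=\zeta(\theta+\cdot)$ satisfies the inequalities in the
definition of $\Psi_Q$. Multiplying $\Phi(\theta)$ in \eqref{KR} by the
indicator of this event gives \eqref{palm}.
\end{proof}

The next lemma rests on the classical identity $\E\det(Q-H)=\det Q$. This is the
cancellation behind the formulas for the expected Euler characteristic, see
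\citet{AT}. We use it together with optional stopping.

\begin{lemma}\label{Lmart}
Let $Z(Q)\eqdef\E\detp(Q-H)$. For $Q\succ0$, let $\tau$ be the first time at
which $Q-W_s$ is singular, with $\tau=\infty$ if there is none. Then
\begin{equation}\label{stop}
  Z(Q)=\det Q+\E\bigl[\detp(Q-W_1)\,\mathbf 1\{\tau\le1\}\bigr].
\end{equation}
Consequently $Z(Q)\ge\detp Q$ for all symmetric $Q$, and
$\E\detp(I-tH)\le\cN$ for $0\le t\le1$.
\end{lemma}

\begin{proof}
The generator of $W$ is $\frac12\int\partial^2_{kk^\T}\,\mu(dk)$, where
$\partial_A$ is the derivative in the direction $A$. The determinant is affine
in every rank-one direction, so the polynomial $\det(Q-W_s)$ is a martingale.
Stopping it at $\tau\wedge1$ gives
$\det Q=\E[\det(Q-W_1)\mathbf 1\{\tau>1\}]$. On $\{\tau>1\}$ we have
$Q-W_1\succ0$, and \eqref{stop} follows.

For the last claim, note that $H$ has the law of $tH+\sqrt{1-t^2}\,H'$, where
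$H'$ is an independent copy. Conditionally on $H$, apply the bound
$Z(Q)\ge\detp Q$ with $Q=I-tH$ and the spectral measure $(1-t^2)\mu$.
\end{proof}

\begin{lemma}\label{Lmean}
There is a symmetric matrix $R$ with $\|R\|_F\le\sqrt{2\eta}$ such that the mean
$\bar H$ of $\nu$ satisfies $\bar H\preceq-\cS(I)+\cS(R)$.
\end{lemma}

\begin{proof}
The function $\detp$ is log-concave, so $Z$ is log-concave by Pr\'ekopa's
theorem. It is positive near $I$. Let $\Gamma$ be a supergradient of $\log Z$ at
$I$. By Lemma~\ref{Lmart},
\[
  \log\det Q\le\log Z(Q)\le\eta+\tr\{\Gamma(Q-I)\},\qquad Q\succ0 .
\]
Let $R$ be the positive part of $I-\Gamma$, and take $Q=I+R$. The left side is
at least $\tr R-\|R\|_F^2/2$. The right side equals $\eta+\tr R-\|R\|_F^2$.
Hence $\|R\|_F^2\le2\eta$.

For symmetric $M$, the Cameron--Martin formula and \eqref{S} give
\[
  Z\bigl(I-r\cS(M)\bigr)
  =\E\Bigl[\detp(I-H)\exp\bigl\{r\tr(MH)-\tfrac12r^2\Var\tr(MH)\bigr\}\Bigr].
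\]
This is differentiable in $r$. Its logarithmic derivative at $r=0$ shows that
$-\tr\{\Gamma\cS(M)\}=\tr(M\bar H)$. So $\bar H=-\cS(\Gamma)$. It remains to use
$\Gamma\succeq I-R$ and the monotonicity of $\cS$.
\end{proof}

Lemma~\ref{Lmean} controls the mean of $\nu$ in terms of $\cN$, while
\eqref{stop} expresses $\cN$ through an exit probability under $\nu$. The two
statements combine into a closed inequality for $\cN$, in which the dimension
does not appear.

\begin{proposition}\label{Pexit}
Let $\delta$ be defined by \eqref{delta}. If $\delta/\eps-\ka\ge2$, then
\[
  \cN\le1+2\exp\bigl\{-(\delta/\eps-\ka)^2/2\bigr\}.
\]
\end{proposition}

\begin{proof}
Write $W_s=\beta_s+sW_1$, where the bridge $\beta$ is independent of $W_1$.
Take $Q=I$ in \eqref{stop} and divide by $\cN$. For $\lambda\ge0$ we get
\[
  1-e^{-\eta}=\int\P\Bigl(\max_{s\le1}\lmax(\beta_s+sh)\ge1\Bigr)\nu(dh)
  \le e^{-\lambda}\int\varphi\,d\nu,
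\]
where $\varphi(h)\eqdef\E\exp\{\lambda\max_{s\le1}\lmax(\beta_s+sh)\}$ is convex.
Theorem~\ref{THarge} gives $\int\varphi\,d\nu\le\E\varphi(H+\bar H)$. By
Lemma~\ref{Lmean} and \eqref{Sop},
$\bar H\preceq-\cS(I)+\eps\ka\sqrt{2\eta}\,I$. Therefore
\[
  \int\varphi\,d\nu\le e^{\lambda\eps\ka\sqrt{2\eta}}\,\E e^{\lambda U}
  \le\exp\bigl\{\lambda\bigl(\eps\ka\sqrt{2\eta}+1-\delta\bigr)+\lambda^2\eps^2/2\bigr\}.
\]
The last step is \eqref{conc}, since $U$ is the supremum of a Gaussian process
with variances at most $\eps^2$. Optimising over $\lambda$ yields
\begin{equation}\label{closed}
  1-e^{-\eta}\le\exp\bigl\{-\bigl(\delta/\eps-\ka\sqrt{2\eta}\bigr)_+^2/2\bigr\}.
\end{equation}
Since $1-e^{-1/2}>e^{-2}$, this excludes the value $\eta=1/2$.

Now replace $\mu$ by $t\mu$ with $0<t\le1$. Then $\eps$ and $\ka$ are multiplied
by $\sqrt t$. The value of $\delta$ does not decrease, because the maximum in
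\eqref{delta} is restricted to $s\le t$. So the hypothesis still holds, and
$\eta(t)\eqdef\log\E\detp(I-\sqrt t\,H)$ never equals $1/2$. This function is
continuous and $\eta(0)=0$. Hence $\eta=\eta(1)<1/2$. Inequality \eqref{closed}
now gives $1-1/\cN\le\exp\{-(\delta/\eps-\ka)^2/2\}$. Multiplying by
$\cN<e^{1/2}<2$ completes the proof.
\end{proof}

It remains to estimate $\delta$. Theorem~\ref{Tfree} cannot be applied directly
to $H$, because its error term involves the norm $\ka^2$ of the covariance
operator, which is not small. We show that the large eigenvalues of this
operator contribute little to $H$.

\begin{proposition}\label{Pdelta}
Let $\chi<\infty$ and $L=\log(2p)$. With an absolute constant $C$,
\[
  \delta\ge\frac1{4\chi^2}-C\sigma^{5/6}\eps^{1/6}L^{2/3}
  -\eps\Bigl(\sigma^2+2+\sqrt{2\log(2/\eps)}\Bigr).
\]
\end{proposition}

\begin{proof}
\emph{Splitting the Hessian.}
Let $(M_i)$ be an orthonormal eigenbasis of $\cS$, with eigenvalues $\ell_i$.
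Then $H=\sum_i\sqrt{\ell_i}\,g_iM_i$ with independent standard normal $g_i$. For
$b>0$ write $H=H_1+H_2$, where $H_1$ collects the terms with $\ell_i\le b^2$.
Since $\sum_i(k^\T M_ik)(l^\T M_il)=(k^\T l)^2$ for $k,l\in\R^p$,
\[
  b^2\,\E H_2^2\preceq\sum_i\cS(M_i)^2
  =\iint(k^\T l)^3\,kl^\T\mu(dk)\mu(dl)\eqdef A .
\]
By the Cauchy--Schwarz inequality,
\[
  \int\|l\|\,|k^\T l|^3\mu(dl)
  \le\Bigl(\int\|l\|^2(k^\T l)^2\mu(dl)\int(k^\T l)^4\mu(dl)\Bigr)^{1/2}
  \le\sigma\eps\|k\|^3 .
\]
For a unit vector $u$ and $k,l\ne0$, we have
\[
  2|u^\T k|\,|u^\T l|\le(u^\T k)^2\frac{\|l\|}{\|k\|}+(u^\T l)^2\frac{\|k\|}{\|l\|}.
\]
By symmetry in $k$ and $l$, it follows that
$u^\T Au\le\sigma\eps\int(u^\T k)^2\|k\|^2d\mu\le\sigma^3\eps$. Now \eqref{NCK}
gives
\begin{equation}\label{H2}
  0\le\E\lmax(H_2)\le\sqrt{2L\sigma^3\eps}\,/b .
\end{equation}

\emph{A fixed time.}
Let $T=\sum_{j\ge0}\cS^j(I)$, so that $\cS(T)=T-I\succeq0$ and $\|T\|=\chi$. Put
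$Y=I+aT$ with $a=1/(2\chi^2)$. We have $Y^{-1}\preceq I-aT+a^2T^2$ and
$\E[H_1YH_1]\preceq\E[HYH]=\cS(Y)$. Hence, for $0\le s\le1$,
\[
  Y^{-1}-s\cS(I)+s\,\E[H_1YH_1]\preceq Y^{-1}+a(T-I)
  \preceq(1-a+a^2\chi^2)I=\Bigl(1-\frac1{4\chi^2}\Bigr)I .
\]
The covariance operator of $H_1$ has norm at most $b^2$, and
$\|\E H_1^2\|\le\sigma^2$. Apply Theorem~\ref{Tfree} to $\sqrt s\,H_1-s\cS(I)$,
add \eqref{H2}, and choose $b=\sigma^{2/3}\eps^{1/3}L^{-1/6}$. For all
$s\in[0,1]$ this gives
\[
  \E\lmax\bigl(W_s-s\cS(I)\bigr)\le
  m_0\eqdef1-\frac1{4\chi^2}+C\sigma^{5/6}\eps^{1/6}L^{2/3}.
\]

\emph{The maximum over time.}
Recall that $\eps\le\ka<1$. Let $n=\lceil1/\eps\rceil\le2/\eps$ and $s_j=j/n$.
Then
\[
  U\le\frac{\sigma^2}{n}+\max_{1\le j\le n}U_j,\qquad
  U_j\eqdef\max_{s\le s_j}\lmax\bigl(W_s-s_j\cS(I)\bigr).
\]
For $\lambda>0$, the process $s\mapsto\exp\{\lambda\,\lmax(W_s-s_j\cS(I))\}$ is a
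submartingale. Doob's inequality and \eqref{conc} give
$\P(U_j\ge m_0+y)\le e^{-y^2/(2\eps^2)}$ for $y\ge0$. Consequently
\[
  \E\max_jU_j\le m_0+\int_0^\infty\min\bigl\{1,ne^{-y^2/(2\eps^2)}\bigr\}dy
  \le m_0+\eps\bigl(\sqrt{2\log n}+\sqrt{\pi/2}\bigr),
\]
which proves the claim.
\end{proof}

The last lemma holds on both sides of the threshold. We may represent the noise
as
\[
  \zeta(\theta)=\int\cos(k^\T\theta)\,\omega_1(dk)+\int\sin(k^\T\theta)\,\omega_2(dk),
\]
where $\omega_1,\omega_2$ are independent white noises with intensity $\mu$. For
an even function $w$ with $|w(k)|\le\mathrm{const}\cdot(1+\|k\|^2)$, let
$\zeta_w$ be the continuous field obtained by inserting the factor $w(k)$ in
both integrals. Put $B_w\eqdef\int w(k)\,kk^\T\mu(dk)$. The field $\zeta_w$ is
linear in $w$ and jointly stationary with $\zeta$.

\begin{lemma}\label{Lstar}
If $w\ge0$, then for all $r>0$ and $t\in(0,1]$,
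\begin{equation}\label{star}
  \E\,\zeta_w(\hth_t)\le\frac1r\log\det(I+rtB_w)+\frac r2\int w^2d\mu .
\end{equation}
In particular,
\begin{equation}\label{star0}
  \E\,\zeta_w(\hth_t)\le t\tr B_w .
\end{equation}
\end{lemma}

\begin{proof}
Replacing $w$ by $rw$, we may assume $r=1$. Let $Q=I/t$ and
\[
  h(y)=-\Cov\bigl(\zeta(y),\zeta_w(0)\bigr)=-\int w(k)\cos(k^\T y)\,\mu(dk).
\]
Then $\nabla h(0)=0$ and $\nabla^2h(0)=B_w$. Since $w\ge0$ and
$1-\cos z\le z^2/2$, we also have $h(y)-h(0)\le y^\T B_wy/2$ for all $y$. Hence
$\Psi_{Q+B_w}(f+h)\ge\Psi_Q(f)$ for every $f$. Put
$\Phi=\exp\{\zeta_w-\frac12\int w^2d\mu\}$. By Lemma~\ref{LKR} and the
Cameron--Martin formula,
\begin{align*}
  \det(Q+B_w)&=\E\,\Psi_{Q+B_w}(\zeta)=\E\bigl[\Phi(0)\,\Psi_{Q+B_w}(\zeta+h)\bigr]\\
  &\ge\E\bigl[\Phi(0)\,\Psi_Q(\zeta)\bigr]=\det Q\cdot\E\,\Phi(\hth_t).
\end{align*}
Jensen's inequality gives \eqref{star}. Letting $r\to0$ in \eqref{star} gives
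\eqref{star0}.
\end{proof}

\section{Appendix}

Here we state the published results used above.

\subsection{Gaussian and log-concave measures}

Pr\'ekopa's theorem says that integrating a log-concave function over some of
its variables gives a log-concave function \citep{Pr}. The next result is due to
\citet{Ha}.

\begin{theorem}\label{THarge}
Let $X$ be a centred Gaussian vector in a finite-dimensional space. Let $\nu$ be
a probability measure with a log-concave density with respect to the law of $X$,
and let $\bar x$ be its mean. Then $\int\varphi\,d\nu\le\E\,\varphi(X+\bar x)$
for every convex $\varphi\ge0$.
\end{theorem}

Let $U$ be the supremum of a bounded separable Gaussian process, not necessarily
centred, whose variances are at most $\eps^2$. Gaussian concentration
\citep[Chapter~5]{BLM} gives
\begin{equation}\label{conc}
  \log\E\exp\{\lambda(U-\E U)\}\le\lambda^2\eps^2/2,\qquad\lambda\in\R .
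\end{equation}
For $\xi\sim N(0,B)$ and $\lambda<1/\lambda_0$,
\begin{equation}\label{LM}
  \log\E\exp\bigl\{\lambda(\|\xi\|^2-\pp)/2\bigr\}
  \le\frac{\lambda^2\vv^2}{8\,(1-\lambda_0\max\{\lambda,0\})},
\end{equation}
see the proof of Lemma~1 in \citet{LM}. At level $e^{-x}$, Chernoff's bound turns
\eqref{LM} into the upper deviation $\vv\sqrt{x/2}+\lambda_0x$ and the lower
deviation $\vv\sqrt{x/2}$.

\subsection{Gaussian random matrices}

Let $X$ be a centred symmetric Gaussian $p\times p$ matrix. Put
$\sigma(X)^2=\|\E X^2\|$ and $v(X)^2=\max_{\|M\|_F=1}\Var\tr(MX)$. The matrix
Khintchine inequality \citep[Chapter~4]{Tr} states that
\begin{equation}\label{NCK}
  \E\lmax(X)\le\sigma(X)\sqrt{2\log p}.
\end{equation}
The following theorem combines two results. \citet{BBvH} show that the spectrum
of $A_0+X$ lies near that of its free model, and the formula of \citet{Le} bounds
the upper edge of the latter.

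\begin{theorem}\label{Tfree}
There is an absolute constant $C$ such that, for every symmetric $A_0$ and every
$Y\succ0$,
\[
  \E\lmax(A_0+X)\le\lmax\bigl(Y^{-1}+A_0+\E[XYX]\bigr)
  +C\sqrt{v(X)\sigma(X)}\,\log^{3/4}(2p).
\]
\end{theorem}

\begin{thebibliography}{99}

\bibitem[Adler and Taylor(2007)]{AT}
R.~J. Adler and J.~E. Taylor. \emph{Random Fields and Geometry}. Springer, 2007.

\bibitem[Bandeira et~al.(2023)]{BBvH}
A.~S. Bandeira, M.~T. Boedihardjo and R.~van Handel. Matrix concentration
inequalities and free probability. \emph{Invent. Math.} 234:419--487, 2023.

\bibitem[Belomestny and Spokoiny(2013)]{BS}
D.~Belomestny and V.~Spokoiny. Concentration inequalities for smooth random
fields. arXiv:1307.1565, 2013.

\bibitem[Ben Arous et~al.(2024)]{BBM}
G.~Ben Arous, P.~Bourgade and B.~McKenna. Landscape complexity beyond invariance
and the elastic manifold. \emph{Comm. Pure Appl. Math.} 77:1302--1352, 2024.

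\bibitem[Ben Arous and Kivimae(2024)]{BK}
G.~Ben Arous and P.~Kivimae. The Larkin mass and replica symmetry breaking in
the elastic manifold. Preprint, 2024.

\bibitem[Boucheron et~al.(2013)]{BLM}
S.~Boucheron, G.~Lugosi and P.~Massart. \emph{Concentration Inequalities}.
Oxford University Press, 2013.

\bibitem[Fyodorov(2004)]{F}
Y.~V. Fyodorov. Complexity of random energy landscapes, glass transition, and
absolute value of the spectral determinant of random matrices. \emph{Phys. Rev.
Lett.} 92:240601, 2004.

\bibitem[Fyodorov and Le Doussal(2020)]{FLD}
Y.~V. Fyodorov and P.~Le Doussal. Manifolds in a high-dimensional random
landscape: complexity of stationary points and depinning. \emph{Phys. Rev. E}
101:020101, 2020.

\bibitem[Fyodorov and Sommers(2007)]{FS}
Y.~V. Fyodorov and H.-J. Sommers. Classical particle in a box with random
potential: exploiting rotational symmetry of replicated Hamiltonian.
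\emph{Nuclear Phys. B} 764:128--167, 2007.

\bibitem[Fyodorov and Williams(2007)]{FW}
Y.~V. Fyodorov and I.~Williams. Replica symmetry breaking condition exposed by
random matrix calculation of landscape complexity. \emph{J. Stat. Phys.}
129:1081--1116, 2007.

\bibitem[Harg\'e(2004)]{Ha}
G.~Harg\'e. A convex/log-concave correlation inequality for Gaussian measure and
an application to abstract Wiener spaces. \emph{Probab. Theory Related Fields}
130:415--440, 2004.

\bibitem[Laurent and Massart(2000)]{LM}
B.~Laurent and P.~Massart. Adaptive estimation of a quadratic functional by
model selection. \emph{Ann. Statist.} 28:1302--1338, 2000.

\bibitem[Lehner(1999)]{Le}
F.~Lehner. Computing norms of free operators with matrix coefficients.
\emph{Amer. J. Math.} 121:453--486, 1999.

\bibitem[Parisi and Sourlas(1979)]{PS}
G.~Parisi and N.~Sourlas. Random magnetic fields, supersymmetry, and negative
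dimensions. \emph{Phys. Rev. Lett.} 43:744--745, 1979.

\bibitem[Pr\'ekopa(1973)]{Pr}
A.~Pr\'ekopa. On logarithmic concave measures and functions. \emph{Acta Sci.
Math. (Szeged)} 34:335--343, 1973.

\bibitem[Spokoiny(2012)]{Sp}
V.~Spokoiny. Penalized maximum likelihood estimation and effective dimension.
arXiv:1205.0498, 2012.

\bibitem[Tropp(2015)]{Tr}
J.~A. Tropp. An introduction to matrix concentration inequalities. \emph{Found.
Trends Mach. Learn.} 8:1--230, 2015.

\bibitem[van Handel(2025)]{vH}
R.~van Handel. On the subgaussian comparison theorem. arXiv:2512.18588, 2025.

\bibitem[Xu and Zeng(2022)]{XZ}
H.~Xu and Q.~Zeng. Hessian spectrum at the global minimum and topology
trivialization of locally isotropic Gaussian random fields. Preprint, 2022.

\end{thebibliography}

\end{document}
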